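# The optimal mixing time of parallel tempering with efficient local exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under efficient local exploration, non-reversible parallel tempering (NRPT) brings its target chain close to equilibrium in $O(\Lambda^2)$ iterations, where $\Lambda$ is the global communication barrier. We determine how much a different schedule and communication scheme can gain. We allow any scheme that permutes the states on the basis of their current energies and the time, and that preserves the product of the annealing distributions. The mixing time is taken in the worst case over initial states and efficient explorers. Consider any linear path with $\Lambda$ large, finite third energy moments, and atomless conditional laws given the energy. With one reference chain and a budget of $N\ge10\Lambda$ further chains, the optimal mixing time has order $\Lambda^2/\log\min(N/\Lambda,\Lambda)$. With unlimited chains the optimal order is therefore $\Lambda^2/\log\Lambda$. No schedule lets NRPT attain this order, and adding memory to the scheme does not improve it. For asymptotically normal energies, as in high-dimensional product models, we find the constant: without memory and with unlimited chains, the optimum is $(1+o(1))\,\pi\Lambda^2/(2\log\Lambda)$.

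## 1. Introduction

Markov chains built from local moves often fail on multimodal distributions. Parallel tempering (PT) [9, 11] addresses this by running $N+1$ chains along a path from a tractable *reference* $\pi_0$ to the *target* $\pi_1$. Each iteration updates every chain with a local explorer and then exchanges states between chains. A draw made at the reference can thus be carried to the target.

Surjanovic, Syed, Bouchard-Côté and Campbell [21] turned this picture into total variation bounds for the target chain. They assume *efficient local exploration* (ELE): an explorer refreshes the energy of a state, though possibly nothing else. As $N\to\infty$, their bounds give mixing times of order $N\Lambda$ for non-reversible PT (NRPT) [17, 22] and $N^2$ for reversible PT. Here $\Lambda$ is the global communication barrier (GCB). The usual choice $N\asymp\Lambda$ leads to $\Lambda^2$ iterations.

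This is the time that a random walk needs to cross an interval of length $\Lambda$, and one might hope to reduce it to order $\Lambda$. Lifting achieves such a reduction for walks on an interval [7]. There is also much unused freedom in PT. A scheme may exchange distant chains, inspect all the energies, or change with time. Moreover, the criterion of [21] asks only that *one* chain converge, so all the others can be put to work for it.

**Our contributions.** We show that this freedom is worth exactly a logarithm. Suppose that at most $R$ chains sample from the reference, and set
$$Q=\min(N/\Lambda,\;R\Lambda).\tag{1}$$
The setting of [21] is $R=1$. Our results concern linear paths, schemes that see the states only through their energies, and the worst case over ELE explorers and initial states. They require a moment condition and a non-degeneracy condition, both given in Section 2.

In Section 3 we prove that the best memoryless scheme mixes in order $\Lambda^2/\log Q$ iterations when $\Lambda$ is large, $N\ge10\Lambda$ and $R\le e^{\Lambda/40}$. This holds for every such path, with constants that do not depend on the path. We also prove that NRPT needs order $\Lambda^2$ iterations under every strictly increasing schedule, and that for $R=1$ schemes with memory still need order $\Lambda^2/\log\Lambda$. In Section 4 we obtain the sharp value $\pi\Lambda^2/(2\log Q)$ for memoryless schemes when the energies are asymptotically normal, $Q\to\infty$ and $\log R=o(\Lambda)$. Section 5 discusses the scope of the results. Proofs are in the appendices.

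**Related work.** The closest work is [21], from which we take the ELE model, the marginal notion of mixing and the coupling used for upper bounds. The GCB and the round trip times of the two even–odd schemes are analyzed in [22]. Roberts and Rosenthal [19] show in a high-dimensional limit that tuned non-reversible tempering remains diffusive, and gains about 42% over the reversible version. These papers study particular schemes. More general permutation moves appear in [5, 8]. Spectral gap bounds for the joint chain, which do not assume ELE, are given in [13, 20, 23]. We know of no earlier lower bound in terms of $\Lambda$ that covers all schedules and schemes. General limits on lifting [2] do not supply one, since they allow an interval to be crossed in linear time.

Our lower bounds adapt the exponential weights of Davies [6], which yield an estimate of Carne–Varopoulos type [4], and the control of sorted partial sums due to Lovász and Simonovits [15]. Our schemes place several chains at one temperature, as in [18]. The scheme that attains the sharp constant combines equi-energy exchanges [3, 12] with overrelaxation [1].

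## 2. Preliminaries

### 2.1. Annealing and the global communication barrier

Let $\pi_0\neq\pi_1$ be mutually absolutely continuous distributions on a standard Borel space $\mathcal X$. The *energy* is $V=\log(d\pi_0/d\pi_1)$, and the *linear path* is $\pi_\beta\propto e^{-\beta V}\pi_0$ for $\beta\in[0,1]$. Write $\nu_\beta$ for the law of $V$ under $\pi_\beta$.

**Assumption 2.1.** The moments $\pi_0(|V|^3)$ and $\pi_1(|V|^3)$ are finite.

With $V,V'$ independent draws from $\nu_\beta$, define
$$\lambda(\beta)=\tfrac12\mathbb E|V-V'|,\qquad \Lambda(\beta)=\int_0^\beta\lambda(\beta')\,d\beta',\qquad\Lambda=\Lambda(1).$$
The function $\lambda$ is positive and continuous, so $s=\Lambda(\beta)$ parametrizes the path.

A *schedule* is a sequence $0=\beta_0\le\dots\le\beta_N=1$. We put $s_n=\Lambda(\beta_n)$ and $\bar\pi=\bigotimes_n\pi_{\beta_n}$. Chains with $\beta_n=0$ are *reference chains*, and chain $N$ is the *target chain*.

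### 2.2. Parallel tempering with general communication

Iteration $t\ge1$ first draws $\tilde X_t^n\sim K^{(\beta_n)}(X^n_{t-1},\cdot)$ independently over $n$, where $K^{(\beta)}$ is $\pi_\beta$-invariant. As in Assumption 4.1 of [21], we call these kernels *ELE explorers* if, for every $x$:

1. $K^{(0)}(x,\cdot)=\pi_0$;
2. the energy of a draw from $K^{(\beta)}(x,\cdot)$ has law $\nu_\beta$.

Let $\bar V_t=(V(\tilde X^n_t))_n$. The communication move then picks a permutation $\sigma_t$ and sets $X_t^n=\tilde X_t^{\sigma_t(n)}$.

**Definition 2.2.** A *scheme* has a memory $Y_t$ with prescribed laws $\chi_t$, where $Y_0$ is independent of the initial states. It draws $(\sigma_t,Y_t)$ from a kernel that depends only on $(t,\bar V_t,Y_{t-1})$. This move must send $\bar\pi\otimes\chi_{t-1}$ to $\bar\pi\otimes\chi_t$. The scheme is *memoryless* if $Y_t$ is constant.

Memoryless schemes include NRPT, reversible PT, Gibbs sampling of the whole permutation, and any number of rounds of Metropolis swaps between arbitrary pairs. Schemes with memory include lifted ones. A scheme may be designed with full knowledge of the laws $\nu_\beta$ and of the time at which the output will be read.

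### 2.3. Marginal mixing

For a schedule and a scheme, let
$$D(t)=\sup\ \mathrm{TV}\big(\mathrm{Law}(X_t^N),\pi_1\big),$$
where the supremum is over initial distributions and ELE explorers. This is the best bound that an explorer-agnostic analysis can give. For $\epsilon\in(0,1)$, let $T^*(\epsilon;N,R)$ be the least $t$ at which $D(t)\le\epsilon$ for some memoryless scheme and some schedule with at most $N+1$ chains, at most $R$ of them reference chains. We allow $N=\infty$.

If the energy determines the state, then an ELE explorer is an exact sampler and no lower bound is possible. We exclude this as follows.

**Assumption 2.3.** There is a measurable $U:\mathcal X\to[0,1]$ that, under $\pi_0$, is uniform and independent of $V$.

This holds whenever the conditional laws of the state given $V$ are atomless: embed $\mathcal X$ in $[0,1]$ and apply the conditional distribution function. It also holds for any pair after the same independent continuous coordinate is appended to both, which leaves $\Lambda$ unchanged.

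Call a state *fresh* if, followed backwards through the permutations, it has at some time been redrawn in a reference chain.

**Proposition 2.4.** *Every scheme satisfies $D(t)\le\mathbb P(X_t^N\text{ is not fresh})$. Under Assumption 2.3 equality holds, and one family of reversible explorers and one initial state attain it for all $t$.*

## 3. Optimal mixing: general paths

### 3.1. Memoryless schemes

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.3 hold, and let $\epsilon\in(0,1)$. There are positive constants $\Lambda_\epsilon,c_\epsilon,C_\epsilon$, depending only on $\epsilon$, such that for $\Lambda\ge\Lambda_\epsilon$, $N\ge10\Lambda$ and $1\le R\le e^{\Lambda/40}$,*
$$c_\epsilon\frac{\Lambda^2}{\log Q}\le T^*(\epsilon;N,R)\le C_\epsilon\frac{\Lambda^2}{\log Q}.$$
*The upper bound is attained by a time-homogeneous scheme for which, with a universal $c>0$,*
$$D(t)\le2\exp(-c\,t\log Q/\Lambda^2)\qquad\text{for all }t\ge0.$$

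The GCB thus determines the optimal mixing time up to constants. With $N\asymp\Lambda$, the order $\Lambda^2$ cannot be improved. With one reference chain, the optimum falls to order $\Lambda^2/\log\Lambda$ once $N\ge\Lambda^{1+\delta}$ for a fixed $\delta>0$, and further chains do not change its order.

The theorem also settles the rate of marginal uniform ergodicity. If a memoryless scheme has $D(t)\le A\rho^t$ for all $t$, with $A\ge1$, then taking $\epsilon=1/2$ gives $\log(1/\rho)\le C\log(2A)\log Q/\Lambda^2$ for a universal $C$. For a bounded prefactor, the rate above is therefore of optimal order.

The upper bound uses a *pyramid*, in which the number of chains per temperature grows geometrically towards the reference. The ancestor of the target state then drifts towards the reference.

The lower bound rests on a conservation law. We construct a function $H$ of the energy whose value in chain $n$ is $s_n+O(1)$, with exponential tails. Communication moves the values of $H$ between chains but cannot alter them. This limits how quickly fresh states can advance.

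The pyramid is a strict improvement on NRPT.

**Proposition 3.2.** *Suppose Assumptions 2.1 and 2.3 hold, and let $\epsilon\in(0,1)$. There are $\Lambda_\epsilon,c_\epsilon>0$, depending only on $\epsilon$, such that for $\Lambda\ge\Lambda_\epsilon$, NRPT with any $N$ and any strictly increasing schedule has $D(t)>\epsilon$ for all $t<c_\epsilon\Lambda^2$.*

### 3.2. Schemes with memory

**Theorem 3.3.** *Suppose Assumptions 2.1 and 2.3 hold and $\Lambda>2$. For every schedule with $N+1$ chains and $R$ reference chains, every scheme, and every $T\ge\Lambda/8$,*
$$\min_{t\le T}D(t)\ \ge\ 1-\sqrt{2\min(N+1,RT)}\;\exp\Big(-\frac{(\Lambda-2)^2}{128\,T}\Big).$$

For $R=1$ and $T=\Lambda^2/(128\log\Lambda)$, the right side tends to one as $\Lambda\to\infty$, uniformly in $N$. Hence $\Lambda^2/\log\Lambda$ remains the optimal order when arbitrary lifts in the sense of Definition 2.2 are allowed.

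## 4. Optimal mixing: asymptotically normal energies

We now consider a sequence of pairs $(\pi_0,\pi_1)$ indexed by $d$. All limits are taken as $d\to\infty$, and $N$ and $R$ may depend on $d$.

**Assumption 4.1.** We have $\Lambda\to\infty$. After standardization to mean zero and variance one, $\nu_\beta$ converges to $\mathcal N(0,1)$ in the Wasserstein distance $W_1$, uniformly in $\beta\in[0,1]$.

**Theorem 4.2.** *Suppose Assumptions 2.1, 2.3 and 4.1 hold, $Q\to\infty$ and $\log R=o(\Lambda)$. Then for every fixed $\epsilon\in(0,1)$,*
$$T^*(\epsilon;N,R)=(1+o(1))\,\frac{\pi\Lambda^2}{2\log Q}.$$

The limit does not depend on $\epsilon$, so the best achievable distance falls abruptly from one to zero. The upper bound runs *mirror swaps* on a pyramid. Two chains are paired when their energies nearly agree and their positions on the path are symmetric about the point at which that energy is typical.

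**Example 4.3.** Let $\pi_0,\pi_1$ be the $d$-fold products of a fixed pair that satisfies Assumption 2.1 and whose energy has a Lebesgue density. Then Assumption 2.3 holds for $d\ge2$. A standardized sum of $d$ i.i.d. terms is within $m_3/\sqrt d$ of $\mathcal N(0,1)$ in $W_1$, where $m_3$ is the third absolute moment of one standardized term [10]. Since $m_3$ is continuous in $\beta$, the convergence is uniform.

Let $\mathcal L$ be the integral over $\beta$ of the standard deviation of the one-coordinate energy. Then $\Lambda\sim\mathcal L\sqrt{d/\pi}$, Assumption 4.1 holds, and
$$T^*(\epsilon;\infty,1)\sim\frac{\mathcal L^2\,d}{\log d}.$$
For $\mathcal N(0,I_d)$ and $\mathcal N(\mathbf 1,I_d)$ we have $\mathcal L=1$.

**Remark 4.4.** For $R=1$, the estimates of $T^*$ also hold if schedules must be strictly increasing, as in [21]. Perturb the repeated parameters in our constructions and accept every swap or shuffle with its Metropolis probability. The law of $\sigma_t$ is continuous in the parameters, and by Proposition 2.4 so is $D(t)$ for fixed $t$.

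## 5. Discussion

With $N\asymp\Lambda$ chains, no memoryless scheme improves on the order $\Lambda^2$ of NRPT. Additional processors can shorten burn-in, but only by a logarithmic factor. We count iterations, and the pyramid does not reduce the total work. The mirror scheme uses the laws $\nu_\beta$, so it establishes the constant and is not a tuned algorithm.

The lower bounds are worst-case statements within the ELE model, and a particular explorer may do much better. They do not cover algorithms that clone or transport states, use more than the energies, or choose the number of exploration steps from the energies.

Two questions about schemes with memory remain open. We do not know the sharp constant, and for $N\asymp\Lambda$ our results place the optimum only between $\Lambda^2/\log\Lambda$ and $\Lambda^2$.

## Appendix A. Fresh states

Let $F_t(n)$ be the indicator that $X_t^n$ is fresh, so that $F_0\equiv0$. Put $u_t(n)=\mathbb E[F_t(n)\mid Y_t]$. Let $\tilde u_t(n)$ equal $1$ for reference chains and $u_{t-1}(n)$ otherwise. For memoryless schemes these are deterministic.

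Under ELE, $\bar V_t$ has law $\bigotimes_n\nu_{\beta_n}$ and is independent of the past, whatever the initial state. Given $Y_{t-1}$, the pair $(\sigma_t,Y_t)$ is therefore independent of $F_{t-1}$, and
$$u_t(j)=\mathbb E[\tilde u_t(\sigma_t(j))\mid Y_t].\tag{2}$$
The law of $(\bar V_t,\sigma_t,Y_t)$ is the same as in a stationary run. By Definition 2.2,
$$V_t^{\sigma_t(j)}\sim\nu_{\beta_j}\quad\text{given }Y_t.\tag{3}$$
Permutations preserve the number of fresh states, so
$$M_t:=\mathbb E\sum_nu_t(n)=\mathbb E\sum_n\tilde u_t(n)\le\min(N+1,Rt).\tag{4}$$

**Proof of Proposition 2.4.** The inequality uses the coupling of [21]. Run a second copy started from $\bar\pi$. In a reference chain, or in a chain where the copies agree, give both the same explorer output. In any other chain, draw a common energy and then draw each output conditionally on it. Use the same permutations and memory. Fresh states agree in the two copies, and the second copy has law $\bar\pi$ at all times. This proves the inequality.

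Since $d\pi_\beta/d\pi_0$ is a function of $V$, the variable $U$ is uniform and independent of $V$ under every $\pi_\beta$. Hence, for all $u$ outside a null set and every $\beta$ in the schedule, $\pi_\beta(\cdot\mid U=u)$ is carried by $\{U=u\}$ and gives the energy the law $\nu_\beta$. For $\beta>0$ let
$$K^{(\beta)}(x,\cdot)=\pi_\beta(\cdot\mid U=U(x)),$$
replacing it by $\pi_\beta$ when $U(x)$ lies in the null set. With $K^{(0)}(x,\cdot)=\pi_0$, these are reversible ELE explorers.

Start all chains at a state whose value $u_0$ of $U$ is outside the null set. Every state that is not fresh still has $U=u_0$, whereas $\pi_1(U=u_0)=0$. ∎

## Appendix B. The height of an energy

To handle atoms, we attach to each energy an independent uniform variable $\omega$ and order the pairs $(v,\omega)$ lexicographically. For $s=\Lambda(\beta)$, let $\mathbb P_s$ be the law of $(V,\omega)$ with $V\sim\nu_\beta$, and put
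$$G_s(v,\omega)=\nu_\beta((-\infty,v))+\omega\,\nu_\beta(\{v\}).$$
Under $\mathbb P_s$, the variable $G_s$ is uniform on $(0,1)$. Define the *height*
$$H(v,\omega)=\inf\{s\in[0,\Lambda]:G_s(v,\omega)\ge1/2\},$$
with $H=\Lambda$ if the set is empty. It is nonincreasing in $(v,\omega)$ and takes values in $[0,\Lambda]$. Let $\ell(s)=\mathbb E_sH$ and $\ell_n=\ell(s_n)$.

**Lemma B.1.** *Under Assumption 2.1, $H-s$ lies $\mathbb P_s$-almost surely between $0$ and a standard logistic variable $\zeta$. In particular, $|\ell(s)-s|<1$ and $\mathbb P_s(H-s>x)\le e^{-x}$ for $x\ge0$. Moreover, $\xi=H-\ell(s)$ satisfies*
$$\mathbb E_s(x+\xi)_+\le\psi(x):=2\log(1+e^{x/2})\quad(x\in\mathbb R),\qquad \mathbb E_se^{\theta\xi}\le e^{8\theta^2}\quad(|\theta|\le\tfrac14).$$

*Proof.* Fix $(v,\omega)$ with $0<G_s<1$, a condition that does not depend on $s$. Let $A$ be the set of pairs below $(v,\omega)$, so that $G_s=\mathbb P_s(A)$. Differentiating under the integral gives $dG_s/d\beta=-\mathrm{Cov}_s(\mathbf 1_A,V)$. Since $V\le v$ on $A$ and $V\ge v$ on $A^c$,
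$$\frac{d}{d\beta}\operatorname{logit}G_s=\mathbb E_s[V\mid A^c]-\mathbb E_s[V\mid A]=\mathbb E_s\big[|V-v|\,\big|\,A^c\big]+\mathbb E_s\big[|V-v|\,\big|\,A\big]\ge\mathbb E_s|V-v|\ge\lambda(\beta).$$
Thus $s\mapsto\operatorname{logit}G_s$ has slope at least one. It follows that $H-s$ lies between $0$ and $\zeta=-\operatorname{logit}G_s$, which is standard logistic under $\mathbb P_s$. The next two claims follow from $\mathbb E\zeta_+=\log2$ and $\mathbb P(\zeta>x)=1/(1+e^x)$.

Let $\varphi$ be convex. Its even part $\varphi_e$ is convex and is nondecreasing on $[0,\infty)$. With primes denoting an independent copy, Jensen's inequality and symmetry give
$$\mathbb E\varphi(\xi)\le\mathbb E\varphi(H-H')=\mathbb E\varphi_e(|H-H'|)\le\mathbb E\varphi_e(|\zeta|+|\zeta'|)\le\mathbb E\varphi_e(2|\zeta|)=\mathbb E\varphi(2\zeta).$$
Now $\mathbb E(x+2\zeta)_+=\psi(x)$ and $\mathbb Ee^{2\theta\zeta}=2\pi\theta/\sin(2\pi\theta)$. By the product formula for the sine, $\theta^{-2}\log\mathbb Ee^{2\theta\zeta}$ increases with $|\theta|$. At $\theta=1/4$ it equals $16\log(\pi/2)<8$. ∎

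We refer to the bound
$$\mathbb E_se^{\theta\xi}\le e^{\kappa\theta^2/2}\qquad\text{for all }s\in[0,\Lambda],\ |\theta|\le\theta_0.\tag{5}$$
By Lemma B.1, it always holds with $\kappa=16$ and $\theta_0=1/4$.

**Lemma B.2.** *Suppose Assumptions 2.1 and 4.1 hold. Let $Z=-\Phi^{-1}(G_s)$, which is standard normal under $\mathbb P_s$, and let $[\,\cdot\,]$ denote projection onto $[0,\Lambda]$. Then $H-[s+Z/\sqrt\pi]\to0$ in $L^2(\mathbb P_s)$, uniformly in $s$. For every $\kappa>1/\pi$ there is $\theta_0>0$ such that (5) holds for all large $d$.*

*Proof.* Let $\varsigma_\beta$ be the standard deviation of $\nu_\beta$, and let $q_\beta$ be the quantile function of its standardization. Assumption 4.1 says that $q_\beta\to\Phi^{-1}$ in $L^1(0,1)$, uniformly in $\beta$. Therefore, uniformly,
$$\frac{dG_s}{d\beta}=-\varsigma_\beta\int_0^{G_s}q_\beta=\varsigma_\beta\big(\Phi'(\Phi^{-1}(G_s))+o(1)\big),\qquad\lambda(\beta)=\varsigma_\beta\big(\pi^{-1/2}+o(1)\big).$$
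For fixed $B$, the function $s\mapsto\Phi^{-1}(G_s)$ thus has slope $\sqrt\pi+o(1)$ while its value lies in $[-B,B]$. Follow it from $s$ to its zero or to an endpoint. This gives $H=[s+Z/\sqrt\pi]+o(1)$, uniformly on $\{|Z|\le B\}$. The bound $|H-s|\le|\zeta|$ then gives convergence in $L^2$.

Projection does not increase variance, so $\mathrm{Var}_sH\le1/\pi+o(1)$. Since $|\xi|\le|\zeta|+1$, Taylor's formula gives $\mathbb E_se^{\theta\xi}\le1+\frac12\theta^2\mathrm{Var}_sH+C|\theta|^3$ for $|\theta|\le1/4$, with $C$ universal. This proves (5). ∎

## Appendix C. Lower bounds

Attach new independent uniforms to $\bar V_t$, and let $H_t^n$ be the resulting heights. By (3), given $Y_t$, the variable $H_t^{\sigma_t(j)}$ has the law of $H$ under $\mathbb P_{s_j}$.

Lemma C.1 shows that few chains far from the reference are likely to be fresh. Lemma C.2 shows that, without memory, the target chain can be likely to be fresh only after order $\Lambda$ such chains have been.

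### C.1. A weighted estimate

**Lemma C.1.** *Suppose (5) holds, $p\ge2$ and $0<\theta\le\theta_0$. Put $p'=p/(p-1)$. For every scheme,*
$$S_t:=\mathbb E\sum_nu_t(n)^p\,e^{\theta(\ell_n-\ell_0)}\le p\,M_t\,e^{\kappa p'\theta^2t/2}.$$

*Proof.* Write $i=\sigma_t(j)$. Hölder's inequality in (2) gives
$$u_t(j)^p\le\mathbb E\big[\tilde u_t(i)^pe^{\theta H_t^i}\mid Y_t\big]\;\Big(\mathbb E\big[e^{-\theta H_t^i/(p-1)}\mid Y_t\big]\Big)^{p-1}.$$
By (3) and (5), the last factor is at most $\exp\big(-\theta\ell_j+\frac{\kappa\theta^2}{2(p-1)}\big)$. Multiply by $e^{\theta(\ell_j-\ell_0)}$, sum over $j$ and take expectations. Because $\sigma_t$ is a permutation,
$$S_t\le e^{\frac{\kappa\theta^2}{2(p-1)}}\sum_n\mathbb E\big[\tilde u_t(n)^pe^{\theta(H_t^n-\ell_0)}\big]\le e^{\kappa p'\theta^2/2}\,\mathbb E\sum_n\tilde u_t(n)^pe^{\theta(\ell_n-\ell_0)}.$$
The second step uses (5) and the independence of $H_t^n$ from $Y_{t-1}$.

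The functions $\tilde u_t$ and $u_{t-1}$ differ only in reference chains, where the weight is one and $1-u^p\le p(1-u)$. Hence
$$S_t\le e^{\kappa p'\theta^2/2}\big(S_{t-1}+p(M_t-M_{t-1})\big).$$
Induction from $S_0=M_0=0$ completes the proof. ∎

**Proof of Theorem 3.3.** Take $p=2$ and $\kappa=16$, and note that $\ell_N-\ell_0\ge\Lambda-2$. For $t\le T$, Proposition 2.4, Lemma C.1 and (4) give
$$(1-D(t))^2\le\mathbb E\,u_t(N)^2\le2\min(N+1,RT)\exp\big(16\theta^2T-\theta(\Lambda-2)\big).$$
Choose $\theta=(\Lambda-2)/(32T)$, which is at most $1/4$. ∎

### C.2. Many chains must become fresh

**Lemma C.2.** *For $\delta,\eta\in(0,1)$ there are $c,\Lambda_0>0$, depending only on $\delta$ and $\eta$, with the following property. Suppose $\Lambda\ge\Lambda_0$, $R\le e^{\eta\Lambda/4}$ and $T\le\Lambda^2$, and that a memoryless scheme has $u_T(N)\ge\delta$. Then for some $t\le T$, the set*
$$A_t=\{n:\ u_t(n)>\delta/4,\ s_n\ge(1-\eta)\Lambda\}$$
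*has more than $c\Lambda$ elements.*

*Proof.* Let $h=\eta\Lambda/2$ and $y_t(n)=hu_t(n)+\ell_n-\Lambda$. Suppose that $|A_t|\le m$ for all $t\le T$, where $m\ge1$ is an integer.

*Step 1: a convexity inequality.* By (2) and (3), $y_t(j)$ is the mean of $h\tilde u_t(i)+H_t^i-\Lambda$ with $i=\sigma_t(j)$. Applying Jensen's inequality and summing over $j$, we get
$$\sum_j(y_t(j)-x)_+\le\sum_n\mathbb E\big(h\tilde u_t(n)+H_t^n-\Lambda-x\big)_+.$$
Let $x\ge h\delta/4$ and $1\le t\le T$, and recall that $H\le\Lambda$. A chain with $s_n<\Lambda-2h$ contributes at most
$$h\tilde u_t(n)\,\mathbb P(H_t^n>\Lambda-h)\le h\tilde u_t(n)e^{-h}.$$
By (4), these chains together contribute at most $e_0:=hRTe^{-h}$.

The remaining chains are not reference chains, so they have $\tilde u_t=u_{t-1}$. Those outside $A_{t-1}$ contribute zero. Lemma B.1 now gives
$$\sum_j(y_t(j)-x)_+\le e_0+\sum_{n\in A_{t-1}}\psi(y_{t-1}(n)-x).\tag{6}$$

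*Step 2: a comparison sequence.* Fix an integer $b\ge2$, and define
$$z_k=\frac{h\delta}4+4\sum_{i=k}^m\log\Big(1+\frac bi\Big)\quad(1\le k\le m+1),\qquad x_k=\frac{z_k+z_{k+1}}2\quad(1\le k\le m).$$
Put $q_i=i/(i+b)$. Then $e^{-(z_i-z_{i+1})/2}=q_i^2\le q_i$, and $e^{-|z_i-x_k|/2}=q_k$ for $i\in\{k,k+1\}$. Since $q_i$ increases with $i$,
$$\sum_{i\le k}e^{-|z_i-x_k|/2}\le\frac{q_k}{1-q_k}=\frac kb.$$
For $i>k$ we have $e^{-|z_i-x_k|/2}\le a_i:=\prod_{l=k}^{i-1}q_l$. With $a_k=1$, the identity $(b-1)a_{i+1}=ia_i-(i+1)a_{i+1}$ telescopes to give $\sum_{i>k}a_i\le k/(b-1)$. As $\psi(x)\le x_++2e^{-|x|/2}$, we obtain
$$\sum_{i=1}^m\psi(z_i-x_k)\le\sum_{i\le k}(z_i-x_k)+\frac{4k}{b-1}.\tag{7}$$

*Step 3: induction.* Let $\Delta=4/(b-1)+e_0$. We claim that, for all $t\le T$ and every set $S$ of $k$ chains with $1\le k\le m$,
$$\sum_{n\in S}y_t(n)\le\sum_{i\le k}(z_i+t\Delta).\tag{8}$$
This holds at $t=0$ because $y_0\le0$. Assume it at time $t-1$, and put $x=x_k+(t-1)\Delta$.

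We use the Tomić–Weyl inequality [16, Chapter 4]. It states that if two nonincreasing sequences $(a_i),(a'_i)$ of equal length satisfy $\sum_{i\le l}a_i\le\sum_{i\le l}a_i'$ for all $l$, then $\sum\varphi(a_i)\le\sum\varphi(a_i')$ for every convex nondecreasing $\varphi$. Since $|A_{t-1}|\le m$ and $\psi\ge0$, it yields
$$\sum_{n\in A_{t-1}}\psi(y_{t-1}(n)-x)\le\sum_{i=1}^m\psi(z_i-x_k).$$
By (6) and (7),
$$\sum_{n\in S}y_t(n)\le kx+\sum_j(y_t(j)-x)_+\le\sum_{i\le k}z_i+k(t-1)\Delta+\frac{4k}{b-1}+e_0,$$
which proves (8).

*Step 4: conclusion.* Apply (8) with $S=\{N\}$ and $t=T$. Using $\prod_{i\le m}(1+b/i)=\binom{m+b}m\le(e(1+b/m))^m$, we find
$$h\delta-1\le\frac{h\delta}4+4m\log\big(e(1+b/m)\big)+\frac{4T}{b-1}+Te_0.$$
Take $b=1+\lceil16\Lambda^2/(h\delta)\rceil$, so that the third term is at most $h\delta/4$. Take $m=\lceil c\Lambda\rceil$, with $c$ so small that
$$4c\log\big(e(1+32/(\eta\delta c))\big)<\eta\delta/8.$$
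For large $\Lambda$, the second term is then at most $h\delta/4$. Finally, $Te_0\le\Lambda^5e^{-\eta\Lambda/4}$. These bounds are contradictory for large $\Lambda$, so some $A_t$ has more than $m$ elements. ∎

### C.3. Lower bounds in Theorems 3.1 and 4.2

Let $T=T^*(\epsilon;N,R)$ and $\delta=1-\epsilon$. We may assume $T\le\Lambda^2$, since otherwise both bounds hold. By Proposition 2.4, the target state of an optimal scheme is fresh at time $T$ with probability at least $\delta$.

At the time $t$ supplied by Lemma C.2,
$$S_t\ge c\Lambda(\delta/4)^pe^{\theta((1-\eta)\Lambda-2)}.$$
By (1) and (4), $M_t\le2Q\Lambda$. The factors $\Lambda$ cancel in Lemma C.1, leaving
$$\theta\big((1-\eta)\Lambda-2\big)-\tfrac12\kappa p'\theta^2T\le\log Q+C\qquad(0<\theta\le\theta_0),\tag{9}$$
where $C\ge0$ depends only on $\delta,\eta,p$.

For Theorem 3.1, take $\eta=1/2$, $p=2$ and $\kappa=16$. Put $q=\log Q+C$ and $\theta=8q/\Lambda$. Since $\log Q\le\Lambda/40+\log\Lambda$, we have $\theta\le1/4$ and $\Lambda/2-2\ge\Lambda/4$ for large $\Lambda$. Then (9) gives $T\ge\Lambda^2/(1024q)$. This proves the bound, as $Q\ge10$.

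For Theorem 4.2, fix $\eta\in(0,1/2)$, $p\ge2$ and $\kappa>1/\pi$. Take $\theta=2\log Q/\Lambda$, which tends to zero. By Lemma B.2, inequality (9) applies for large $d$ and gives
$$T\ge(1-2\eta-o(1))\frac{\Lambda^2}{2\kappa p'\log Q}.$$
Let $\eta\to0$, $p\to\infty$ and $\kappa\to1/\pi$. ∎

### C.4. Proof of Proposition 3.2

A Metropolis swap between parameters $\beta<\beta'$ is rejected with probability
$$r=\mathrm{TV}(\pi_\beta\otimes\pi_{\beta'},\ \pi_{\beta'}\otimes\pi_\beta).\tag{10}$$
Let $r_n$ be this probability for chains $n$ and $n+1$, and let $\Delta_n=s_{n+1}-s_n$. Testing with the event $\{H>s_n+\Delta_n/2\}$ in one coordinate, Lemma B.1 gives $1-r_n\le2/(1+e^{\Delta_n/2})$. Hence $r_n/(1-r_n)\ge\Delta_n/4$, and
$$E_n:=\sum_{i<n}\frac{r_i}{1-r_i}\ge\frac{s_n}4.$$

Under NRPT and ELE, the index and direction of a state form a persistent random walk [22]. From $(n,+)$ it moves to $(n+1,+)$ with probability $1-r_n$, and otherwise to $(n,-)$. From $(n+1,-)$ it moves to $(n,-)$ with probability $1-r_n$, and otherwise to $(n+1,+)$. The function equal to $1+E_n$ at $(n,+)$ and to $E_n$ at $(n,-)$ is harmonic for these transitions.

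By optional stopping, a walk from $(0,+)$ reaches $\{s_n\ge\Lambda/2\}$ before $(0,-)$ with probability at most $8/\Lambda$. At most one such excursion starts per iteration. Thus
$$\sum_{n:\,s_n\ge\Lambda/2}u_t(n)\le 8t/\Lambda.$$
If $D(T)\le\epsilon$ for some $T\le\Lambda^2$, then Lemma C.2 with $\eta=1/2$ and $\delta=1-\epsilon$ gives $c\Lambda\delta/4\le8T/\Lambda$. ∎

## Appendix D. Upper bounds

Both constructions use *levels* $k=0,\dots,L$. Level $k$ holds $m_k$ chains with $s=k\Lambda/L$. Each iteration performs swaps within disjoint pairs, by a fixed rule, and then shuffles the states uniformly within every level.

Let $f(k,k')=f(k',k)$ be the expected number of accepted swaps per iteration between levels $k\ne k'$. Define a reversible chain by $P(k,k')=f(k,k')/m_k$, holding with the remaining probability. The shuffles make $u_t$ constant on levels, and (2) becomes $u_t=P\tilde u_t$. If $\tau$ is the time at which this chain hits level $0$, Proposition 2.4 gives
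$$D(t)\le\mathbb P_L(\tau>t).\tag{11}$$

Differentiating the density of $\pi_\beta$ and using $\frac12\mathbb E|V-\mathbb EV|\le\lambda(\beta)$ gives $\mathrm{TV}(\pi_\beta,\pi_{\beta'})\le\Lambda(\beta')-\Lambda(\beta)$. By (10), a Metropolis swap between adjacent levels is therefore accepted with probability at least $1/2$ whenever $\Lambda/L\le1/4$.

### D.1. The pyramid: upper bound in Theorem 3.1

Let $L=\lceil4\Lambda\rceil\le5\Lambda$. Propose Metropolis swaps in $g_k$ fixed pairs between levels $k-1$ and $k$. Thus $m_k=g_k+g_{k+1}$, with $g_0=g_{L+1}=0$, and $f(k-1,k)\ge g_k/2$. The hitting time formula for birth-and-death chains [14, Chapter 2] gives
$$\bar\tau:=\max_k\mathbb E_k\tau=\sum_{k=1}^L\frac{\sum_{j\ge k}m_j}{f(k-1,k)}\le4\sum_{k=1}^L\frac{\sum_{j\ge k}g_j}{g_k}.$$

If $10\le Q<80$, take $g_k=1$ for $1\le k\le L$. This uses $2L\le N$ chains and gives $\bar\tau\le4L^2$.

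If $Q\ge80$, let $a=L^{-1}\log(Q/40)\in(0,1]$, and set
$$g_k=\lceil e^{a(L-k)}\rceil\quad(2\le k\le L),\qquad\Gamma=\sum_{k\ge2}g_k,\qquad g_1=\min(R,\Gamma).$$
For $k\ge2$ we have $\sum_{j\ge k}g_j\le4g_k/a$. Also $\Gamma\le\min(2L,4/a)\,Q/40$. There are $g_1\le R$ reference chains, and at most $4\Gamma\le\Lambda Q\le N$ chains in all. Since $Q\le R\Lambda$,
$$\bar\tau\le\frac{16L}a+8+\frac{4\Gamma}R\le\frac{16L}a+8+\frac{2\Lambda}{5a}.$$

Using $\log(Q/40)\ge\frac17\log Q$ in the second case, we find in both cases that $\bar\tau\le C\Lambda^2/\log Q$ with $C$ universal. Markov's inequality and the Markov property give $\mathbb P_L(\tau>t)\le2^{-\lfloor t/\lceil2\bar\tau\rceil\rfloor}$. Now apply (11). ∎

### D.2. Mirror swaps: upper bound in Theorem 4.2

*Parameters.* Fix $\eta\in(0,1/2)$. For $\gamma>0$ and $Z$ standard normal, put $\alpha_j=\mathbb P(|2Z/\gamma-j|<1/2)$. Choose $\gamma<1/4$ and an integer $J$ such that
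$$\sum_{j=1}^J\alpha_j(j\gamma)^2>2(1-\eta),\qquad e^{-J\gamma^2}>1-\eta.\tag{12}$$
This is possible because $\mathbb E[(2Z)^2;Z>0]=2$: take $J=\lfloor W/\gamma\rfloor$ with $W$ large, and then $\gamma$ small.

Let $w\ge1/\eta$ be a constant fixed below, and set
$$L=\lceil\sqrt\pi\,\Lambda/\gamma\rceil,\qquad a=\frac{(1-\eta)\log Q}L\to0,\qquad w_k=we^{a(L-k)}.$$
Implicit constants may depend on $\eta,\gamma,J,w$, and $d$ is taken large.

Each level $k\ge1$ has $\lceil w_k\rceil$ *main* chains. Level $0$ has $R'=\min(R,\lceil w_1\rceil)$ chains. Each of these proposes an ordinary Metropolis swap with its own additional chain at level $1$, so $f(0,1)\ge R'/2$. The total number of chains is
$$M=O(w_1/a)=O(LQ^{1-\eta})=o(\Lambda Q),$$
which is within the budget.

*The move.* Each main chain draws its uniform $\omega$ and computes its *bin*, the integer nearest to $2LH/\Lambda$. For $1\le k<k'\le L$ with $k'-k\le J$, consider the main chains at levels $k$ and $k'$ whose bin is $k+k'$. Pair those at level $k$ with those at level $k'$, in order of index, until one side is exhausted. Each pair attempts a Metropolis swap with a probability that depends only on $(k,k')$ and is specified below.

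The level and bin of a chain determine the level of its partner, so the pairs are disjoint. A swap, carrying $\omega$ along, leaves the vector of bins unchanged. Conditionally on that vector, the move is a composition of Metropolis steps for fixed transpositions. It therefore preserves $\bar\pi$.

*Number of swaps.* By Lemma B.2, at level $k$ the variable $2LH/\Lambda$ is asymptotically $\mathcal N(2k,4/\gamma^2)$ projected onto $[0,2L]$, uniformly in $k$. Let $j=k'-k$. At either level, the bin $k+k'$ then has probability $\alpha_j+o(1)$. The number of pairs is the minimum of two binomial variables. By Chebyshev's inequality, we can fix $w$ so large that its mean is at least $(1-\eta)\alpha_jw_{k'}$ for all such $k,k'$.

Next consider the two events on which $2LH/\Lambda-(k+k')$ lies in $(\frac12,\frac34)$ or in $(-\frac34,-\frac12)$. The ratio of the two limiting normal densities at $y$ is $\exp\big(j\gamma^2(y-k-k')/2\big)$. For each event, the ratio of its probabilities at levels $k'$ and $k$ therefore lies in $[e^{-J\gamma^2/2},e^{J\gamma^2/2}]$.

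The true likelihood ratio and $H$ are both monotone in $(v,\omega)$, and the bin lies between the two events. Hence the likelihood ratio lies in this same interval throughout the bin. Every attempted swap is thus accepted with probability at least $e^{-J\gamma^2}>1-\eta$. We may therefore choose the attempt probabilities so that, exactly,
$$f(k,k+j)=(1-\eta)^2\alpha_jw_{k+j}\qquad(1\le j\le J,\ 1\le k\le L-j).$$

*Descent to the lowest levels.* From a level $k>J$, the expected one-step decrease of the chain $P$ is at least
$$(1-\eta)^2\frac{w_k}{\lceil w_k\rceil}\sum_{j=1}^Jj\alpha_j(1-e^{-aj})\ \ge\ v:=\frac{2(1-\eta)^4a}{\gamma^2}.$$
Here we used (12), $a\to0$ and $w\ge1/\eta$. Near level $L$ some upward moves are absent, which only increases the drift.

Let $t_1=\lceil(1+\eta)L/v\rceil$, and stop the chain when it enters $\{0,\dots,J\}$. If it has not stopped by time $t_1$, the martingale in its Doob decomposition is at least $\eta L$. Its steps have size at most $J$. By Chebyshev's inequality, this event has probability at most
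$$J^2t_1/(\eta L)^2=O(1/\log Q)\to0.$$

*Reaching the reference.* By the commute time identity [14, Chapter 10], $\mathbb E_k\tau$ is at most $M$ times the effective resistance between $k$ and $0$ for the conductances $f$. For $k\le J$, this gives
$$\mathbb E_k\tau\le M\sum_{i=1}^J\frac1{f(i-1,i)}=O\Big(\frac{w_1}{aR'}\Big)=O\Big(\frac{1+\Lambda Q^{-\eta}}a\Big)=o(t_1),$$
where we used $w_1\le wQ^{1-\eta}$ and $Q\le R\Lambda$.

By Markov's inequality and (11), $D(\lceil(1+\eta)t_1\rceil)\to0$. Since $L\gamma\sim\sqrt\pi\,\Lambda$,
$$T^*(\epsilon;N,R)\le(1+o(1))\,\frac{(1+\eta)^2}{(1-\eta)^5}\cdot\frac{\pi\Lambda^2}{2\log Q}.$$
Letting $\eta\to0$ completes the proof. ∎
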